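# Finiteness of Rotation Solutions using Component Loss Functions

Claude

*Autonomous unpublished manuscript*

A rotation criterion can have a continuum of minimizers even when the initial loading matrix has full column rank. Jennrich (2004) reported an example in which this appears to happen to quartimax while minimum entropy rotation is stable. We ask which component loss functions (CLFs) exclude it for all data. It is shown that the entropy CLF, every Katz and Rohlf CLF, and every power $\pm|\lambda|^q$ with irrational $q>0$ give only finitely many locally minimizing loading matrices. This holds for every initial loading matrix, for orthogonal and oblique rotation, and after any polynomial criterion is added. Conversely, for every rational $q>1$ there is a matrix of full column rank for which the concave power criterion has a continuum of global minimizers under orthogonal rotation. Thus for $q>1$ this criterion has finitely many orthogonal solutions for all data exactly when $q$ is irrational. Rational $q\le1$ is left open.

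Key words: Factor analysis, component loss criteria, minimum entropy, quartimax, hyperplane count methods, rotational indeterminacy, differential algebra.

## 1 Introduction

Analytic rotation is meant to replace a continuum of equivalent loading matrices by a short list. It does not always do so. The appendix of Jennrich (2004) records an observation of the associate editor about the paper's first example. When the entry .71 is replaced by $1/\sqrt2$, there seem to be infinitely many quartimax rotations, and small changes in this entry move the solution a long way. Minimum entropy rotation was unaffected. One may ask whether entropy was lucky. Is there some other loading matrix that leaves it undecided along a whole curve?

We show there is none. For every initial loading matrix, only finitely many rotated loading matrices are stationary for the entropy criterion. Finiteness of local minima also holds for the criteria of Katz and Rohlf (1974) and for irrational powers. Concavity of the CLF, which guarantees recovery of perfect simple structure, is not the explanation. For every rational $q>1$ we construct data for which the concave $q$-th power criterion has a continuum of global orthogonal minimizers.

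Earlier finiteness results need assumptions on the data. Bernaards and Jennrich (2003) proved uniqueness, apart from column order and sign, for orthomax rotation of a full rank perfect simple structure. Liu, Wallin, Chen, and Moustaki (2023) gave uniqueness conditions for oblique $L^p$ rotation to sparse structures. Semialgebraic functions have finitely many critical points after a generic linear perturbation (Drusvyatskiy and Lewis, 2013), but this says nothing about a given matrix. Fukasaku, Yamamoto, Kabata, Ikematsu, and Hirose (2025), who compute all stationary points of orthomax criteria, must accordingly allow for curves and surfaces of them. Results of Wilkie (1996) imply that the stationary sets of our criteria have finitely many connected components. The difficulty is to show that each component is a single loading matrix.

The closest work in method concerns Gaussian mixtures. Wang (2026, cited in Okuno, 2026) used the transcendence theorem of Ax (1971) to prove that a homoscedastic mixture density has finitely many critical points. Okuno (2026) and Améndola and Rodriguez (2026) obtained finiteness for general Gaussian mixtures. We also combine o-minimality with the ideas of Ax. The new features are a curved constraint set, an arbitrary added polynomial, entropy and power losses, and the converse for rational powers.

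## 2 Criteria and their solutions

Let $A$ be any real $p$ by $k$ matrix. Its orthogonal rotations are $\Lambda=AT$ with $T$ in the orthogonal group $O(k)$. Its oblique rotations are $\Lambda=AS$ with $T^\top S=I$ and $\operatorname{diag}(T^\top T)=I$. In either case $\Lambda$ is a polynomial function of a point $x$, namely $T$ or $(T,S)$, of a smooth real algebraic set $X$. Local minimizers and stationary points are taken relative to $X$.

We consider criteria

$$Q(\Lambda)=\sum_i\sum_r w_{ir}\,h(\lambda_{ir}^2)+P(\Lambda),\tag{1}$$

where $h$ is a CLF, the weights $w_{ir}$ are positive, and $P$ is a polynomial. Unit weights and $P=0$ give the component loss criteria of Jennrich (2004). Three kinds of CLF are of interest:

- Entropy: $h(\lambda^2)=-\lambda^2\log\lambda^2$, with $h(0)=0$.
- Katz and Rohlf: $h(\lambda^2)=1-\exp(-|\lambda/b|^a)$, with $a,b>0$.
- Power: $h(\lambda^2)=\pm|\lambda|^q$, with $q>0$.

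The power CLF is concave when the sign is positive for $q<2$ and negative for $q>2$. Quartimax is the concave case $q=4$.

## 3 A circle of quartimax solutions

We begin by confirming the observation that prompted the question. Let $A$ be the 9 by 3 matrix whose rows are the unit vectors $e_1,e_2,e_3$ and two copies of each $(e_i+e_j)/\sqrt2$, $i<j$.

**Theorem 1:** For this $A$, an orthogonal $T$ gives a quartimax rotation if and only if every column of $T$ sums to $\pm1$. In particular, every rotation about the axis $(1,1,1)$ gives one. All of these are also varimax rotations.

**Proof:** Let $t$ be a column of $T$ and let $s$ be its sum. Expansion gives

$$\sum t_i^4=1-\tfrac12(s^2-1)^2+4st_1t_2t_3,\qquad \sum_{i<j}(t_i+t_j)^4=s^4+\sum t_i^4-12st_1t_2t_3 .$$

The fourth powers of the components of $At$ therefore sum to

$$\sum t_i^4+\tfrac12\sum_{i<j}(t_i+t_j)^4=2+(s^2-1)-\tfrac14(s^2-1)^2 .$$

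The three column sums satisfy $\sum s_r^2=3$, so

$$\sum\sum\lambda_{ir}^4=6-\tfrac14\sum_r(s_r^2-1)^2 .$$

This proves the first assertion. Because $\|At\|^2=2+s^2$, the columns of a quartimax solution have equal lengths. By Theorem 4 of Jennrich (2004), such a solution is also a varimax solution. This completes the proof.

## 4 CLFs with finitely many solutions

**Theorem 2:** Let $Q$ have the form (1), where $h$ is the entropy CLF, a Katz and Rohlf CLF, or a power CLF with irrational $q$. For every $A$, in both the orthogonal and the oblique case:

1. Only finitely many matrices $\Lambda$ arise from local minimizers of $Q$.
2. For entropy, for $a>1$, and for $q>1$, only finitely many arise from stationary points.
3. These numbers have a bound depending only on $p$, $k$, and the degree of $P$.

The restrictions in the second assertion make $Q$ continuously differentiable. The idea of the proof is that a curve of solutions would force an identity that transcendental functions cannot satisfy.

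### 4.1 Two lemmas on derivations

Let $\mathcal M$ be the field of real meromorphic functions on an open interval. A derivation is an $\mathbb R$-linear map $\partial:\mathcal M\to\mathcal M$ satisfying the product rule. One example is $D=d/dt$. Every derivation obeys the chain rule for polynomials, but it need not do so for logarithms or exponentials.

By a *form* we mean a function of $\partial$ of the type

$$\theta(\partial)=\partial y_0+\sum_{j=1}^m c_j\frac{\partial y_j}{y_j},$$

with real $c_j$, with $y_j\in\mathcal M$, and with $y_1,\dots,y_m$ nonzero. We write $\theta=0$ if it vanishes for every derivation.

**Lemma 1:** If $\theta=0$, then $y_0$ is constant, and $(c_1,\dots,c_m)$ is a real linear combination of integer vectors $\nu$ for which $\prod y_j^{\nu_j}$ is constant.

**Proof:** Rosenlicht (1976, Proposition 4), following Ax (1971), proves that if $\theta=0$ and the $c_j$ are linearly independent over $\mathbb Q$, then $y_0,\dots,y_m$ are algebraic over $\mathbb R$. In $\mathcal M$ this means they are constant. In general, write $c=\sum_l\gamma_l\nu^{(l)}$ with integer vectors $\nu^{(l)}$ and rationally independent $\gamma_l$, and apply this result to the products $\prod_j y_j^{\nu_j^{(l)}}$. This completes the proof.

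The next argument is also due to Ax. Call $g\in\mathcal M^m$ a *relation* among the forms $\theta_1,\dots,\theta_m$ if $\sum g_j\theta_j=0$.

**Lemma 2:** If $\theta_j(D)=0$ for all $j$, then the $\mathcal M$-space of relations has a basis of real vectors. In particular, if $g$ is an analytic relation, so is the constant vector $g'(t_0)$, for every $t_0$.

**Proof:** The commutator $[D,\partial]$ is a derivation, and direct calculation gives

$$\theta_j([D,\partial])=D\theta_j(\partial)-\partial\theta_j(D)=D\theta_j(\partial).$$

Differentiating $\sum g_j\theta_j(\partial)=0$ therefore shows that $g'$ is a relation whenever $g$ is. Take a basis in reduced echelon form. The derivative of a basis vector is a relation that vanishes in every pivot position, and hence is zero. So the basis is real, and the values of $g$ and $g'$ lie in its real span. This completes the proof.

### 4.2 Proof of Theorem 2

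*Reduction to an arc.* The set of local minimizers, and the set of stationary points, is definable in the real field with exponentiation. This is so jointly in $A$, the weights, $a$, $b$, $q$, and the coefficients of $P$. Such sets admit analytic cell decomposition (Wilkie, 1996; van den Dries and Miller, 1994). Hence either set is a finite union of connected analytic manifolds, on each of which every loading is always positive, always negative, or always zero. The number of manifolds is bounded independently of the parameters.

It suffices to show that $\Lambda$ is constant on each manifold. If it is not, there is an analytic arc $x(t)$ of solutions along which $\Lambda$ is not constant. Discard the loadings that vanish on the arc. Denote the absolute values of the others by $z_1,\dots,z_n$ and their weights by $w_1,\dots,w_n$. Let $f(z)=h(z^2)$.

Let $V\subset X$ be the smallest real algebraic set containing the arc. It is irreducible because the arc is analytic. Its singular points form a proper algebraic subset, so after shortening the arc we may assume it avoids them. At a nonsingular point, $V$ is a manifold whose tangent space is the common kernel of the gradients of the polynomials vanishing on $V$ (Bochnak, Coste, and Roy, 1998, Section 3.3).

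The discarded loadings vanish on $V$, and near the arc each $z_i$ is a polynomial in $x$. Thus on $V$, near the arc, $Q$ is the analytic function $\sum w_if(z_i)+P$. Every point of the arc is stationary for this function on $V$. In particular $Q$ is constant along the arc.

*The basic identity.* Regard all quantities as functions of $t$, and let $\partial$ be any derivation. If a polynomial $g$ vanishes on $V$, then $\nabla g(x)\cdot\partial x=\partial(g(x))=0$. So $\partial x$ is tangent to $V$ away from its poles, and stationarity gives

$$\sum w_if'(z_i)\,\partial z_i+\partial P=0 .$$

Because $Q$ is constant on the arc, we also have $\sum w_i\,\partial(f(z_i))+\partial P=0$. Subtraction removes $P$ and leaves

$$\sum w_i\big[\partial(f(z_i))-f'(z_i)\,\partial z_i\big]=0\quad\text{for every }\partial.\tag{2}$$

We show that (2) is impossible unless all $z_i$ are constant.

*Entropy.* Let $\ell_i=\log z_i$ and $\theta_i(\partial)=\partial\ell_i-\partial z_i/z_i$. Then $\theta_i(D)=0$, and (2) says $\sum w_iz_i^2\theta_i=0$.

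Fix $t_0$ and let $c_i=2w_iz_i(t_0)z_i'(t_0)$. By Lemma 2, $\sum c_i\theta_i=0$. By Lemma 1, $\sum c_i\ell_i$ is constant. Its derivative at $t_0$ is $2\sum w_iz_i'(t_0)^2$. Hence $z_i'(t_0)=0$ for all $i$ and all $t_0$.

*Katz and Rohlf.* Let $v_i=(z_i/b)^a$ and $y_i=\exp(-v_i)$. The forms

$$\theta_i(\partial)=\partial v_i+\frac{\partial y_i}{y_i},\qquad \eta_i(\partial)=\frac{\partial v_i}{v_i}-a\frac{\partial z_i}{z_i}$$

vanish at $D$, and (2) says

$$-\sum w_iy_i\theta_i+\sum w_iy_iv_i\eta_i=0 .$$

By Lemma 2 there is a real relation in which $\theta_i$ has coefficient $c_i=-w_iy_i'(t_0)=w_iy_i(t_0)v_i'(t_0)$. By Lemma 1, $\sum c_iv_i$ is constant. Its derivative at $t_0$ is $\sum w_iy_i(t_0)v_i'(t_0)^2$, so again all $z_i$ are constant.

*Irrational powers.* Let $v_i=z_i^q$ and $\eta_i(\partial)=\partial v_i/v_i-q\,\partial z_i/z_i$. Then $\eta_i(D)=0$, and (2) says

$$\sum w_iv_i\eta_i=0.\tag{3}$$

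Let $\mathcal L\subset\mathbb R^n\times\mathbb R^n$ be the orthogonal complement of the integer vectors $(\mu,\nu)$ for which $\prod z_i^{\mu_i}v_i^{\nu_i}$ is constant. It has a rational basis. Its two projections onto $\mathbb R^n$ coincide, because $\prod z_i^{\mu_i}$ is constant exactly when $\prod v_i^{\mu_i}$ is. Put

$$\pi(\alpha,\beta)=\beta-q\alpha,\qquad \mathcal N=\pi(\mathcal L),\qquad d=\dim\mathcal N .$$

Then $\mathcal N$ lies in the common projection.

Let $\mathcal T$ be the $\mathcal M$-space of all vectors $\big((\partial z_i/z_i)_i,(\partial v_i/v_i)_i\big)$. It lies in the $\mathcal M$-span of $\mathcal L$. We bound its dimension from both sides.

The annihilator of $\pi(\mathcal T)$ is the space of relations among the $\eta_i$, which has a real basis by Lemma 2. If $c$ is a real relation, Lemma 1 shows that $(-qc,c)$ is orthogonal to $\mathcal L$, so $c$ is orthogonal to $\mathcal N$. Therefore $\pi(\mathcal T)$ is the whole $\mathcal M$-span of $\mathcal N$. Since the $z_i$ are not all constant, $D$ gives a nonzero element of $\mathcal T$ in the kernel of $\pi$. Thus

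$$\dim\mathcal T\ge d+1.$$

It also follows, by (3), that $\sum w_ic_iv_i=0$ for every $c\in\mathcal N$. Applying derivations to this equation gives

$$\sum w_iv_ic_i\beta_i=0\quad\text{for all }c\in\mathcal N,\ (\alpha,\beta)\in\mathcal T .$$

A basis of $\mathcal N$ yields $d$ such equations. They are independent on the $\mathcal M$-span of $\mathcal L$. Indeed, $\beta$ may be any element of $\mathcal N$ there, and the Gram determinant of the basis for the weights $w_iv_i$ is a positive function. Thus $\dim\mathcal T\le\dim\mathcal L-d$, and so

$$\dim\mathcal L\ge2d+1.\tag{4}$$

Because $q$ is irrational, there is a complex number $\tilde q\ne q$ satisfying every rational polynomial equation that $q$ satisfies. Take a conjugate if $q$ is algebraic, and any other number if it is not. In a rational basis of $\mathcal L$, the minors of $\pi$ are rational polynomials in $q$. Hence $\tilde\pi(\alpha,\beta)=\beta-\tilde q\alpha$ has rank at most $d$ on the complex span of $\mathcal L$. The pair $(\pi,\tilde\pi)$ is injective, so $\dim\mathcal L\le2d$. This contradicts (4) and completes the proof.

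### 4.3 Small changes in the data or the criterion

Let $Q$ be as in Theorem 2 and let $A$ have full column rank, so that $\Lambda$ determines $x$. Then every local minimizer is strict, since nearby points with the same value would also be local minimizers.

On the boundary of a small ball about a local minimizer, $Q$ therefore exceeds its value at the center. By continuity this remains true for all initial matrices close enough to $A$, and each of them has a local minimizer inside the ball. So every local solution survives small changes in the data. Which local solution is globally best may still change.

Theorem 2 also gives a remedy for polynomial criteria such as quartimax, varimax, and quartimin. Adding any positive multiple of the entropy criterion, however small, makes the number of stationary loading matrices finite for every $A$.

## 5 Rational powers

In this section rotation is orthogonal, and $Q(\Lambda)=\sum\sum f(\lambda_{ir})$ with

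$$f(x)=\sigma|x|^q,\qquad \sigma=1\text{ for }q\le2,\qquad\sigma=-1\text{ for }q>2.$$

**Theorem 3:** Let $q>1$. The criterion $Q$ has finitely many global minimizers for every $A$ of full column rank if and only if $q$ is irrational. For each rational $q>1$, some such $A$ has a continuum of global minimizers.

Theorem 2 covers irrational $q$, and for $q=2$ the criterion is constant. Assume from now on that $q>1$ is rational and $q\ne2$. The plan is to find items whose criterion is constant along a circle of rotations, and then add items that make this circle globally optimal.

### 5.1 Three building blocks

Vectors are rows, matrix norms and inner products are Frobenius, and $f$ and $f'$ act elementwise. Write $Q_B(O)=Q(BO)$. Stacking matrices adds their criteria, and multiplying $B$ by $\omega^{1/q}$ multiplies $Q_B$ by $\omega$.

We represent the gradient of a function at $R\in O(n)$ by a skew matrix, using the curves $R\exp(t\Omega)$. The gradient of $Q_B$ is then $\operatorname{skew}\big((BR)^\top f'(BR)\big)$, where $\operatorname{skew}Y=(Y-Y^\top)/2$.

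For a subspace $W$, let $\Pi_W$ be the orthogonal projection onto it, and let $O(W)$ be the group of orthogonal matrices fixing $W^\perp$ pointwise. The map $O\mapsto(I-\Pi_W)O$ is a submersion of $O(n)$ onto its image, with fiber $O(W)$ through $I$. By compactness there is a constant $K$ with

$$\operatorname{dist}(O,O(W))\le K\|(I-\Pi_W)(O-I)\| .\tag{5}$$

Say that $H$ has a *quadratic minimum* on $\Gamma$ if it equals a constant $H_0$ on $\Gamma$ and, for some $\varepsilon>0$, satisfies $H\ge H_0+\varepsilon\operatorname{dist}(\cdot,\Gamma)^2$ throughout its domain. The following lemmas are proved in the Appendix.

**Lemma 3:** Let $\Gamma\subset Z$ be compact subsets of $O(n)$, and let $G$ have a quadratic minimum on $Z$. Suppose that $H$ is continuous on $O(n)$, is $C^2$ near $\Gamma$, and has zero gradient on $\Gamma$. Suppose also that its restriction to $Z$ has a quadratic minimum on $\Gamma$. Then $H+\omega G$ has a quadratic minimum on $\Gamma$ for all large $\omega$.

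**Lemma 4:** There are a matrix $B$ with $n$ columns, a subspace $W$ of its row space, and a compact subgroup $\Gamma\subset O(W)$ isomorphic to $O(2)$, such that:

1. $W^\perp$ contains a vector with positive components.
2. For $R\in\Gamma$, the entries of $BR$ are positive and $(BR)^\top f'(BR)$ does not depend on $R$.
3. The restriction of $Q_B$ to $O(W)$ has a quadratic minimum on $\Gamma$.

**Lemma 5:** Let $\Pi$ be the $L$ by $L$ centering matrix, with entries $\delta_{ir}-1/L$. For all large $L$ there is an $\varepsilon>0$ with the following property. If $k\ge L$ and $Y$ is an $L$ by $k$ matrix with $YY^\top=\Pi$, then for some signed permutation matrix $\Sigma$

$$Q(Y)-Q(\Pi)\ge\varepsilon\,\|Y\Sigma-[\Pi\ \ 0]\|^2 .$$

### 5.2 Proof of Theorem 3

*Adding a linear term.* Take $B$, $W$, and $\Gamma$ from Lemma 4. Let $\mathcal A$ be the space of $n$ by $n$ matrices with rows in $W^\perp$. Let $\mathcal S$ be the space of skew matrices $\Omega$ with $\Pi_W\Omega\Pi_W=0$.

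The gradient of $Q_B$ is the same at all points of $\Gamma$. It belongs to $\mathcal S$ because these points minimize $Q_B$ over $O(W)$. For $M\in\mathcal A$, the function $\operatorname{tr}(MO)$ is constant on $O(W)$ and has gradient $\operatorname{skew}(M^\top)$ there. The map $M\mapsto\operatorname{skew}(M^\top)$ takes $\mathcal A$ onto $\mathcal S$. We may therefore choose $M_0\in\mathcal A$ so that $Q_B(O)+\operatorname{tr}(M_0O)$ has zero gradient on $\Gamma$.

Let $u\in W^\perp$ have positive components, and scale it so that $E=I-\Pi_W+u^\top u$ has positive entries. We have

$$\operatorname{tr}E-\operatorname{tr}(EO)=\tfrac12\|E^{1/2}(O-I)\|^2,$$

so by (5) the function $-\operatorname{tr}(EO)$ has a quadratic minimum on $O(W)$. Put $M_1=M_0-\omega E$ with $\omega$ large. By Lemma 3,

$$Q_B(O)+\operatorname{tr}(M_1O)\tag{6}$$

has a quadratic minimum on $\Gamma$ over all of $O(n)$. For large $\omega$, the matrix $M_1$ also has row space $W^\perp$ and no zero entries.

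*Replacing the linear term by items.* Fix $L\ge4$ as in Lemma 5 and let $k=nL$. Divide the $k$ coordinates into $n$ groups of size $L$. Let $J$ be the $n$ by $k$ matrix whose $g$-th row is $L^{-1/2}$ on group $g$ and zero elsewhere, and let $U$ be its row space. Then $C=I-J^\top J$ is block diagonal with blocks $\Pi$, and $O(U)$ consists of the matrices

$$T(O)=C+J^\top OJ,\qquad O\in O(n).$$

For $M\in\mathcal A$ and $\tau>0$, let $C_\tau=C-\tau LJ^\top MJ$. Then $Q_{C_\tau}(T(O))=\psi_\tau(MO)$, where

$$\psi_\tau(Y)=L\sum_g\Big[f\big(1-\tfrac1L-\tau y_{gg}\big)+(L-1)f\big(-\tfrac1L-\tau y_{gg}\big)\Big]+L^2\sum_{g\ne g'}f(\tau y_{gg'}).$$

The derivative at $\tau=0$ is $\beta\operatorname{tr}Y$, with

$$\beta=\sigma qL^{2-q}\big[(L-1)-(L-1)^{q-1}\big]>0 .$$

Put $\Psi_\tau=(\psi_\tau-\psi_0)/(\tau\beta)$. Because $q>1$, we have $\Psi_\tau(Y)\to\operatorname{tr}Y$ as $\tau\to0$. The convergence is uniform on bounded sets, and it holds in $C^2$ near $M_1$.

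For $M\in\mathcal A$ near $M_1$, the function $\Psi_\tau(MO)$ is constant on $\Gamma$. Its gradient at every point of $\Gamma$ is

$$\operatorname{skew}\big(M^\top\nabla\Psi_\tau(M)\big)\in\mathcal S .$$

As a function of $M$, this converges in $C^1$ to the linear surjection $M\mapsto\operatorname{skew}(M^\top)$. By the inverse function theorem there are $M_\tau\to M_1$ in $\mathcal A$ for which the gradient equals $\operatorname{skew}(M_1^\top)$ exactly.

The difference $\Psi_\tau(M_\tau O)-\operatorname{tr}(M_1O)$ is then constant and stationary on $\Gamma$. It tends to zero uniformly on $O(n)$ and in $C^2$ near $\Gamma$. So it departs from its value on $\Gamma$ by at most $o(1)\operatorname{dist}(O,\Gamma)^2$. Comparison with (6) shows that

$$H(O)=Q_B(O)+\Psi_\tau(M_\tau O)$$

has a quadratic minimum on $\Gamma$ for small $\tau$. Fix such a $\tau$, small enough that $M=M_\tau$ has row space $W^\perp$ and $C_\tau$ has no zero entries.

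Since $Q_{BJ}(T(O))=L^{1-q/2}Q_B(O)$, stacking suitable positive multiples of $BJ$ and $C_\tau$ gives a matrix $A_1$ with

$$Q_{A_1}(T(O))=H(O)+\text{constant}.$$

For $R\in\Gamma$, the matrix $\Lambda=A_1T(R)$ has no zero entries, so $Q_{A_1}$ is smooth near $T(R)$. Permuting the columns of $\Lambda$ within groups merely permutes its rows. Hence $\Lambda^\top f'(\Lambda)$ commutes with these permutations, and its skew part is constant on each $L$ by $L$ block. The gradient is therefore tangent to $O(U)$. Since $T(R)$ minimizes $Q_{A_1}$ over $O(U)$, the gradient is zero.

*Excluding the other rotations.* Let $\mathcal P$ be the group of signed permutation matrices and let $Z=O(U)\mathcal P$. We claim that $Q_C$ has a quadratic minimum on $Z$.

It is constant on $Z$. Applying Lemma 5 to each group of rows of $CT$ gives

$$Q_C(T)-Q_C(I)\ge\varepsilon\|CT-Y\|^2,$$

where each group of rows of $Y$ is $[\Pi\ \ 0]$ with its columns permuted and signed. If two groups use a common column, that column of $Y$ has length at least $\sqrt2(1-1/L)>1$. The columns of $CT$ have length at most one, so $\|CT-Y\|$ is then bounded away from zero. Otherwise $Y=C\Sigma$ for some $\Sigma\in\mathcal P$, and (5) applies to $T\Sigma^\top$. This proves the claim.

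Our criteria are invariant under $\mathcal P$. Lemma 3 therefore shows that, for large $\omega$, the global minimizers of $Q_{A_1}+\omega Q_C$ are exactly the continuum $T(\Gamma)\mathcal P$.

Let $A$ be $A_1$ stacked on $\omega^{1/q}C$. Its row space contains $U^\perp$ through $C$, contains $WJ$ through $B$, and contains $W^\perp J$ through $M_\tau$. Thus $A$ has full column rank. This completes the proof.

## 6 Discussion

The contrast between quartimax and entropy in Jennrich's example reflects a property of the criteria. Quartimax has a circle of solutions there. Entropy, Katz and Rohlf, and irrational power criteria have finitely many solutions for all data.

This property cannot be read from a plot of the CLF. Among concave powers with $q>1$, those that have it and those that lack it are both dense. In particular, finiteness does not rule out a criterion being nearly flat along a curve, and it does not imply uniqueness.

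Several questions remain. We have not computed the bound in Theorem 2, and a good one would bear on the number of random starts needed. The matrices constructed for Theorem 3 are large and are not Kaiser normalized, and it would be useful to know the fewest factors needed for each rational $q$. We have not proved an oblique version of Theorem 3. Finally, neither theorem settles rational $q\le1$, which includes the linear loss of Jennrich (2006).

## Appendix

### Adding a penalty

**Proof of Lemma 3:** Subtract constants so that $G=0$ on $Z$ and $H=0$ on $\Gamma$. For $O$ in a small neighborhood of $\Gamma$, let $\tilde O$ be a nearest point of $Z$. Put $d=\|O-\tilde O\|$ and $e=\operatorname{dist}(\tilde O,\Gamma)$. On the shortest path from $\tilde O$ to $O$, the gradient of $H$ is at most a constant times $d+e$. Hence

$$H(O)+\omega G(O)\ge\varepsilon e^2-K(d+e)d+\omega\varepsilon d^2 .$$

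For large $\omega$ this is at least $\varepsilon(d^2+e^2)/2\ge\varepsilon\operatorname{dist}(O,\Gamma)^2/4$.

Outside the neighborhood, $H$ has a positive lower bound at points close to $Z$, and $G$ has one at the remaining points. So $H+\omega G$ has a positive lower bound there for large $\omega$. This completes the proof.

### A circle of rotations

**Proof of Lemma 4:** Choose an integer $m\ge2$ for which $\bar m=m(q-1)$ is an integer. This is where rationality is used. Let $N=2(m+\bar m)+1$, and let $x$ and $\phi$ range over the $N$ multiples of $2\pi/N$ modulo $2\pi$.

The matrix $B$ has rows indexed by $\phi$ and $n=2N$ columns indexed by $(s,x)$, where $s=1,2$. Its entries are

$$c_s\,\big|1+s\delta e^{i(x-\phi)}\big|^{2m},$$

where $c_1=1$. We will choose $c_2<1$ close to one, and then $\delta>0$ small.

The coefficient of $e^{\pm ij\psi}$ in $|1+\rho e^{i\psi}|^{2m}$ is

$$p_{mj}(\rho)=\binom mj\rho^j+O(\rho^{j+2}),$$

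and it vanishes for $j>m$. Define two-component vectors $\alpha_j$ and $\beta_j$ by

$$\alpha_{js}=c_s\,p_{mj}(s\delta),\qquad \beta_{js}=\sigma q\,c_s^{q-1}p_{\bar mj}(s\delta).$$

For $1\le j\le m$, let $W_j$ be the plane spanned by $\alpha_{js}\cos jx$ and $\alpha_{js}\sin jx$, and let $\Pi_j$ be the projection onto it. These planes are mutually orthogonal. Let $W$ be their sum.

We have $B=B_0+\dots+B_m$, where $B_0$ has entries $\alpha_{0s}$ and $B_j$ has entries $2\alpha_{js}\cos j(x-\phi)$. The rows of $B_0$ are positive and lie in $W^\perp$. The $B_j$ have mutually orthogonal column spaces, and $B_j^\top B_j=\gamma_j\Pi_j$ with $\gamma_j>0$ for $j\ge1$. This gives the first assertion and shows that $W$ lies in the row space of $B$.

Let $\Gamma\subset O(W)$ consist of the maps acting on $W$ by the substitutions $x\mapsto\pm x+\theta$ with real $\theta$. For $R\in\Gamma$, the entries of $BR$ and $f'(BR)$ are

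$$c_s\big|1+s\delta e^{i(\pm x+\theta-\phi)}\big|^{2m},\qquad \sigma q\,c_s^{q-1}\big|1+s\delta e^{i(\pm x+\theta-\phi)}\big|^{2\bar m}.$$

A product of two such entries is a trigonometric polynomial in $\theta-\phi$ of degree less than $N$. Its sum over $\phi$ does not depend on $\theta$. Changing the sign of $x$ has the same effect as changing the signs of $\theta$ and $\phi$. This proves the second assertion. Taking the trace shows that $Q_B$ is constant on $\Gamma$.

Now let $O\in O(W)$ and $R\in\Gamma$. Put $\Delta_j=B_j(O-R)$ and $\Delta=B(O-R)=\sum_{j\ge1}\Delta_j$. Take the part of $f'(BR)$ with frequency $j$ in $\phi$ and project its rows onto $W$. The result is $\mu_jB_jR$, where $\mu_j=\langle\alpha_j,\beta_j\rangle/\|\alpha_j\|^2$. Since $\|B_jO\|=\|B_jR\|$,

$$\langle f'(BR),\Delta\rangle=\sum_j\mu_j\langle B_jR,\Delta_j\rangle=-\tfrac12\sum_j\mu_j\|\Delta_j\|^2 .$$

The entries of $BO$ in the columns $(s,x)$ are $c_s+O(\delta)$, uniformly over $O(W)$. Taylor's theorem and the orthogonality of different frequencies therefore give

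$$Q_B(O)-Q_B(R)=\tfrac12\sum_{j,l=1}^m(d_l-\mu_j)\|\Delta_j\Pi_l\|^2+O(\delta)\|\Delta\|^2,\tag{7}$$

where $d_l=\sum_sf''(c_s)\alpha_{ls}^2/\|\alpha_l\|^2$. As $\delta\to0$,

$$d_l\to\bar d_l=\frac{f''(1)+4^lc_2^2f''(c_2)}{1+4^lc_2^2},\qquad \mu_j\to\kappa_j\bar d_j,\qquad \kappa_j=\frac{\binom{\bar m}{j}}{(q-1)\binom mj}.$$

Because $f'''<0$ on $(0,\infty)$, the $\bar d_l$ increase strictly with $l$. Also $\kappa_1=1$, while for $j\ge2$ we have $\kappa_j<1$ if $q<2$ and $\kappa_j>1$ if $q>2$. In both cases $\kappa_jf''(1)<f''(1)$. Choose $c_2$ so close to one that $\kappa_j\bar d_j<\bar d_1$ for $j\ge2$. Then every coefficient $d_l-\mu_j$ in (7) has a positive limit, except the one with $j=l=1$, whose limit is zero.

The group $\Gamma$ induces every orthogonal map of $W_1$. Choose $R$ to agree on $W_1$ with the orthogonal polar factor of $\Pi_1O\Pi_1$. If $\rho_1,\rho_2\in[0,1]$ are the singular values of this map of $W_1$, then

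$$\|\Delta_1\Pi_1\|^2=\gamma_1\sum_i(1-\rho_i)^2\le\gamma_1\sum_i(1-\rho_i^2)=\sum_{l\ge2}\|\Delta_1\Pi_l\|^2 .$$

So the exceptional term is controlled by the others, and for small $\delta$ the right side of (7) is at least $\varepsilon\|\Delta\|^2$. Finally $\|\Delta\|^2\ge(\min_j\gamma_j)\|O-R\|^2$. This proves the third assertion and the lemma.

### The centering matrix

**Proof of Lemma 5:** Since $\|Y\|^2=L-1$, we may replace $f$ by

$$e(x)=f(x)-\sigma x^2=\big||x|^q-x^2\big|,\qquad |x|\le1 .$$

This function is positive for $0<|x|<1$ and satisfies $e''\ge1$ on a punctured neighborhood of zero. Also $e(0)=e'(0)=e(1)=0$ and $e'(1)=-|q-2|$.

Let $\varphi$ be $e$ minus its tangent line at $-1/L$. This line tends to zero as $L\to\infty$. Hence there is an $\varepsilon_0>0$ such that for all large $L$

$$\varphi(x)\ge\varepsilon_0(x+1/L)^2,\qquad e(x)\ge\varepsilon_0x^2\qquad(|x|\le3/4).$$

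Moreover $\varphi\ge-o(1)$ on $[-1,1]$, $\varphi(1-1/L)=o(1)$, and $\kappa=-\varphi'(1-1/L)$ tends to $|q-2|$.

The rows and columns of $Y$ have length at most one, so each contains at most one entry exceeding $3/4$ in absolute value. Permute and sign the columns so that all such entries are positive and on the diagonal. Let $\Delta=Y-[\Pi\ \ 0]$, with rows $\Delta_i$.

The columns of $Y$ sum to zero, so we may replace $e$ by $\varphi$ in the first $L$ columns. This gives $Q(Y)-Q(\Pi)=\sum E_i$, where

$$E_i=\varphi(y_{ii})-\varphi(1-1/L)+\sum_{r\le L,\ r\ne i}\varphi(y_{ir})+\sum_{r>L}e(y_{ir}).$$

The last two sums total at least $\varepsilon_0\sum_{r\ne i}\Delta_{ir}^2$.

Put $u_i=L^{-1}\sum_{r\le L}\Delta_{ir}$. Then $\sum u_i=0$ and $|u_i|\le L^{-1/2}\|\Delta_i\|$. Corresponding rows of $Y$ and $\Pi$ have equal length, which gives

$$\Delta_{ii}=u_i-\tfrac12\|\Delta_i\|^2 .$$

It suffices to prove

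$$E_i\ge-\kappa u_i+\varepsilon\|\Delta_i\|^2,\tag{8}$$

because summing over $i$ removes the terms $u_i$.

Suppose first that $\|\Delta_i\|\le\eta\le1/2$. By Taylor's theorem, with $K$ depending only on $q$,

$$E_i\ge-\kappa\Delta_{ii}-K\Delta_{ii}^2\ge-\kappa u_i+\Big[\frac\kappa2-K\big(L^{-1/2}+\tfrac\eta2\big)^2\Big]\|\Delta_i\|^2 .$$

Fix $\eta$ so small that the bracket is positive for all large $L$. Then (8) holds for these rows.

Suppose next that $\|\Delta_i\|>\eta$. Then $2(1-y_{ii})\ge\eta^2-o(1)$. Since $y_{ii}\ge-3/4$, this gives $1-y_{ii}^2\ge\eta^2/8-o(1)$. The row of $Y$ has length $1-o(1)$, and the off-diagonal part of the row of $\Pi$ has length $o(1)$. Hence $\sum_{r\ne i}\Delta_{ir}^2\ge\eta^2/9$ for large $L$, and $E_i\ge\varepsilon_0\eta^2/9-o(1)$. Because $\|\Delta_i\|\le2$ and $u_i=o(1)$, inequality (8) follows. This completes the proof.
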